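\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks[1]

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf Dimension-free convergence rates of Tsallis entropic regularized optimal transport via majorizing measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal transport with quadratic cost on a Hilbert space, regularized by the Tsallis relative entropy of order $q\ge1$. For a source of Gaussian type and an arbitrary target, we bound the regularization error from above and from below by truncated majorizing measure integrals of the target. The constants depend neither on the dimension nor on the target. For $q>1$, the upper bound involves the index $q$ and the lower bound any index below $2q/(q+1)$, and neither threshold can be improved. It follows that, for $q>1$, the error decays polynomially if and only if the target has finite quantization dimension. For infinite-dimensional targets we find the exact order of the error under a doubling condition. This order is logarithmic for every $q>1$ in situations where the Kullback--Leibler regularization converges polynomially. The lower bounds rest on a dimension-free covering theorem for the slopes of a convex function.
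\end{abstract}

\section{Introduction}\label{sec:intro}

Optimal transport problems in high dimension are usually solved after adding a convex penalty. One then needs to know how much the penalty changes the value, and which features of the marginals control this change.

Let $H$ be a separable real Hilbert space, of finite or infinite dimension, with inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. Let $\mu,\nu\in\mathcal P_2(H)$ be probability measures with finite second moments, let $\Pi(\mu,\nu)$ be the set of their couplings, and let $c(x,y)=|x-y|^2/2$. For $q\ge1$ and $\ep>0$, we compare
\[
\OT=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi
\quad\text{and}\quad
\OT_{q,\ep}=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\ep D_q(\pi,\mu\otimes\nu)\Big\}.
\]
The Tsallis relative entropy $D_q$ is infinite unless $\pi\ll\mu\otimes\nu$, in which case
\[
D_q(\pi,\mu\otimes\nu)=\int\phi_q\Big(\frac{d\pi}{d(\mu\otimes\nu)}\Big)\,d\pi,
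\qquad
\phi_q(x)=\begin{cases}\dfrac{x^{q-1}-1}{q-1}&\text{if }q>1,\\[2mm] \log x&\text{if }q=1.\end{cases}
\]
The case $q=1$ is the Kullback--Leibler (KL) regularization \cite{Cu}. The case $q>1$ is of interest because it produces sparse plans \cite{GGK,MNPN}. Our subject is the error
\[
\Delta_q(\ep)=\OT_{q,\ep}-\OT .
\]

Upper bounds for this error come from the block approximation of Carlier--Duval--Peyr\'e--Schmitzer \cite{CDPS} and from the quantization and shadow arguments of Eckstein--Nutz \cite{EN}. Using the latter, Suguro--Yachimura \cite{SY} proved that
\begin{equation}\label{eq:SY}
\Delta_q(\ep)=O\big(\ep^{\frac1{(q-1)\beta+1}}\big),\qquad 1<q\le2,
\end{equation}
whenever $\nu$ can be approximated by $n$-point measures at the rate $n^{-1/\beta}$ in Wasserstein distance. Their theorem holds on Polish spaces for a general class of costs. They showed that the exponent is attained for the $\ell^1$ cost and equal uniform marginals on a cube. Comparing \eqref{eq:SY} with the bound $O(\ep\log\frac1\ep)$ for $q=1$, they concluded that KL is the fastest member of the family.

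For the quadratic cost on $\R^d$ and marginals with densities, much more is known. Carlier--Pegon--Tamanini \cite{CPT} obtained a lower bound for $q=1$ from Minty's parametrization, and Eckstein--Nutz \cite{EN} found the exponent $2/((q-1)d+2)$. The leading constant was computed by Garriz-Molina--Gonz\'alez-Sanz--Mordant \cite{GGM} for $q=2$, and by Cardoso-Perell\'o--Gonz\'alez-Sanz--Nutz \cite{CGN} for all $q>1$, when the Brenier potential is smooth and uniformly convex. These results concern a fixed dimension and an absolutely continuous target.

In a different direction, Liu \cite{Liu1,Liu2} considered $q=1$ and a Gaussian source. He determined the maximal correlation $\sup_\pi\int\ip xy\,d\pi$ and its regularized version up to universal factors, and related them to the majorizing measure theorem of Fernique and Talagrand \cite{Fe,Ta}; see also \cite{Za} and the sharp bounds in \cite{IM}. Knowing two numbers up to constant factors, however, does not determine the order of their difference.

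The aim of this paper is to estimate $\Delta_q(\ep)$ from both sides for every target and in every dimension, with emphasis on $q>1$. In particular, we ask whether the quantization hypothesis behind \eqref{eq:SY} is necessary for a polynomial rate, and what the rate is when it fails.

Fix a centered Gaussian measure $\gamma$ on $H$ with injective covariance operator $\Sigma$, and put
\[
\|y\|=\ip{\Sigma y}{y}^{1/2},\qquad B(y,r)=\{y'\in H:\|y'-y\|\le r\}.
\]
Balls, distances and diameters in $H$ always refer to $\|\cdot\|$. The basic case is $H=\R^d$ and $\Sigma=I$, where $\|\cdot\|$ is the Euclidean norm. All our assumptions in the main theorem concern the source.

\begin{dfn}[Sources of Gaussian type]\label{dfn:source}
A probability measure $\mu_0$ is a \emph{reference measure} if one of the following holds:
\begin{enumerate}[(a)]
\item $\mu_0=\zeta*\gamma$ for some probability measure $\zeta$ on $H$;
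\item $H=\R^d$, $\Sigma=I$, and $\mu_0=e^{-V}dx$, where $|x|^2/2-V(x)$ is finite and convex.
\end{enumerate}
Let $M,K\ge1$. We say that $\mu$ satisfies $(\mathrm G_M)$ if $\mu\le M\mu_0$ for some reference measure $\mu_0$. We say that $\mu$ satisfies $(\mathrm S_K)$ if, with $\bar x$ the mean of $\mu$,
\[
\int e^{\ip{x-\bar x}{u}}\,d\mu(x)\le e^{K^2\|u\|^2/2}\qquad\text{for all }u\in H.
\]
\end{dfn}

Both conditions hold, with constants independent of the dimension, for $\gamma$, for measures with a bounded density relative to $\gamma$, for $\zeta*\gamma$ with subgaussian $\zeta$, and for $e^{-V}dx$ with $K^{-2}I\le\nabla^2V\le I$. In a fixed dimension, they hold for every bounded density with compact support.

The target enters only through the masses of balls. Set
\[
h_y(r)=1+\log\frac1{\nu(B(y,r))},\qquad \Lambda_q(u)=\phi_q(e^u)=\int_0^ue^{(q-1)v}\,dv.
\]

\begin{dfn}[Truncated majorizing measure integral]
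For $q\ge1$ and $\ep>0$, let
\[
\psi_q(y,\ep)=\inf_{r>0}\Big\{\int_0^r\sqrt{h_y(s)}\,ds+\ep\Lambda_q(h_y(r))\Big\},
\qquad
\Psi_q(\ep)=\int\psi_q(y,\ep)\,d\nu(y).
\]
\end{dfn}

The first term in $\psi_q$ accounts for the transport cost of ignoring the scales below $r$, and the second for the penalty paid to resolve the scales above $r$. The following is our main result.

\begin{thm}[Two-sided estimate]\label{thm:main}
Let $\mu,\nu\in\mathcal P_2(H)$, $1\le q\le q_0<\infty$ and $\ep>0$.
\begin{enumerate}[\rm(i)]
\item If $\mu$ satisfies $(\mathrm S_K)$, then
\[
\Delta_q(\ep)+\ep\le CK\,\Psi_q(\ep),
\]
where $C$ depends only on $q_0$.
\item If $\mu$ satisfies $(\mathrm G_M)$, $0<\theta<1/(q_0+1)$ and $p=1+\theta(q-1)$, then
\[
\Delta_q(\ep)+\ep\ge c\,\Psi_p(\ep),
\]
where $c>0$ depends only on $M$, $q_0$ and $\theta$.
\end{enumerate}
\end{thm}

\begin{rem}
Taking $q_0=q>1$, part (ii) holds for every $1<p<2q/(q+1)$. For $q=1$ we have $p=1$, and the constants are uniform as $q\to1$. No regularity of the optimal map is assumed. The range $q>2$, where the concavity of $\phi_q$ used in \cite{EN,SY} fails, is included. The additive term $\ep$ is needed because $\Psi_p(\ep)\ge\ep$, whereas $\Delta_q=0$ if $\nu$ is a point mass.
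\end{rem}

We next express the rate through quantization. For real $n\ge1$ and $R\ge1$, let
\[
Q(n)=\inf_{\#Z\le n}\int\dist(y,Z)\,d\nu(y),
\qquad
\cD(R)=\int_R^\infty\frac{Q(e^u)}{\sqrt u}\,du .
\]
Thus $Q(n)$ is the $1$-Wasserstein distance, for the norm $\|\cdot\|$, from $\nu$ to the measures with at most $n$ atoms. We write $f\asymp g$ if $f/g$ stays between two positive constants.

\begin{thm}\label{thm:quant}
Let $q>1$, let $\mu$ satisfy $(\mathrm S_K)$ and $(\mathrm G_M)$, and let $\nu\in\mathcal P_2(H)$. There are $a,b>0$ depending only on $q$, and $c,C>0$ independent of $\ep$, such that for all small $\ep$,
\begin{equation}\label{eq:quant}
c\,\cD\Big(b\log\frac1\ep\Big)-\ep\le\Delta_q(\ep)\le C\,\cD\Big(a\log\frac1\ep\Big)+C\ep^{a/2}.
\end{equation}
Consequently, the following hold as $\ep\to0$.
\begin{enumerate}[\rm(i)]
\item $\Delta_q(\ep)=O(\ep^\alpha)$ for some $\alpha>0$ if and only if $Q(n)=O(n^{-1/\beta})$ for some $\beta>0$.
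\item If $\cD(2R)\asymp\cD(R)>0$ as $R\to\infty$, then $\Delta_q(\ep)\asymp\cD(\log\frac1\ep)$.
\item If $Q(n)\asymp(\log n)^{-s}$ as $n\to\infty$ for some $s>1/2$, then
\[
\Delta_q(\ep)\asymp\Big(\log\frac1\ep\Big)^{\frac12-s},
\qquad\text{whereas}\qquad
\Delta_1(\ep)=O\big(\ep^{\frac{2s-1}{2s+1}}\big).
\]
\end{enumerate}
\end{thm}

Part (i) shows that polynomial quantization, measured in the norm $\|\cdot\|$, is necessary for a rate such as \eqref{eq:SY}. Part (iii) shows that in infinite dimensions the advantage of KL observed in \cite{SY} becomes the difference between a polynomial and a logarithmic rate. Since Theorem \ref{thm:main} is uniform in $q$, it also describes the transition between the two.

\begin{cor}\label{cor:wiener}
Let $H=L^2(0,1)$, and let $\mu$ and $\nu$ have bounded densities with respect to the Wiener measure. Then, uniformly in $1\le q\le2$ and small $\ep$,
\[
\Delta_q(\ep)\asymp\frac{q-1}{\log\big(1+(q-1)\ep^{-1/2}\big)},
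\]
where the right-hand side means $\sqrt\ep$ for $q=1$.
\end{cor}

For targets of finite dimension, our method gives a lower bound with no loss in the exponent. When $H=\R^d$, it applies to every absolutely continuous source.

\begin{thm}\label{thm:frostman}
Let $q>1$, $\beta>0$ and $\mu,\nu\in\mathcal P_2(H)$. Suppose that $\mu$ is absolutely continuous with respect to a reference measure. Suppose also that there is a Borel set $F$ with $\nu(F)>0$ and $\nu(F\cap B(y,r))\le Cr^\beta$ for all $y\in H$ and $r>0$. Then there is $c>0$ such that, for all small $\ep$,
\[
\Delta_q(\ep)\ge c\,\ep^{\frac2{(q-1)\beta+2}}.
\]
\end{thm}

For $\beta=d$, this exponent is attained by regular marginals on $\R^d$ \cite{CGN}. Our last result shows that the exponent in \eqref{eq:SY} is also attained for the quadratic cost, and that both thresholds in Theorem \ref{thm:main} are optimal.

\begin{thm}[Sharpness of the indices]\label{thm:sharp}
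Let $q>1$.
\begin{enumerate}[\rm(i)]
\item For every $\beta>0$, there are a Gaussian measure $\mu=\gamma$ and a measure $\nu$ on $H=\ell^2$ such that $\nu(B(y,r))\asymp r^\beta$ uniformly in $y\in\operatorname{supp}\nu$ and $0<r\le1$, and
\[
\Delta_q(\ep)\asymp\ep^{\frac1{(q-1)\beta+1}}\qquad\text{as }\ep\to0.
\]
In particular, Theorem {\rm\ref{thm:main}(i)} fails if $\Psi_q$ is replaced by $\Psi_p$ with $1\le p<q$.
\item Let $p>2q/(q+1)$. If $d$ is large, $\Sigma=I$, and $\mu$ is uniform on the unit ball of $\R^d$, then
\[
\inf_{\nu\in\mathcal P_2(\R^d),\ \ep>0}\frac{\Delta_q(\ep)+\ep}{\Psi_p(\ep)}=0.
\]
\end{enumerate}
\end{thm}

Section \ref{sec:prelim} collects the tools we use. Section \ref{sec:cover} contains the main new ingredient, a covering theorem for the slopes of an arbitrary convex function. In Section \ref{sec:main} we prove Theorem \ref{thm:main}. In Section \ref{sec:rates} we derive Theorem \ref{thm:quant}, Corollary \ref{cor:wiener} and Theorem \ref{thm:frostman}. Theorem \ref{thm:sharp} is proved in Section \ref{sec:sharp}.

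\section{Preliminaries}\label{sec:prelim}

The function $\Lambda_q$ is convex and increasing on $\R$, and $\Lambda_q(u)/u$ is nondecreasing for $u>0$. For $u,v\ge0$ and $\theta>0$, we have
\begin{gather}
u\le\Lambda_q(u)\le ue^{(q-1)u},\qquad
\Lambda_q(u+v)=\Lambda_q(v)+e^{(q-1)v}\Lambda_q(u),\label{eq:L1}\\
\Lambda_{1+\theta(q-1)}(u)=\theta^{-1}\Lambda_q(\theta u).\label{eq:L2}
\end{gather}

By Kantorovich duality \cite[Theorem 5.10]{Vi}, there is a proper lower semicontinuous convex function $\Phi$ on $H$, with Legendre transform $\Phi^*$, such that
\begin{equation}\label{eq:slack}
E(x,y)=\Phi(x)+\Phi^*(y)-\ip xy\ \ge0
\end{equation}
satisfies
\begin{equation}\label{eq:excess}
\int c\,d\pi-\OT=\int E\,d\pi\qquad\text{for all }\pi\in\Pi(\mu,\nu).
\end{equation}

\subsection{Gaussian inequalities and majorizing measures}

Let $G$ have law $\gamma$. For a finite nonempty $T\subset H$, put $w(T)=\Ex\max_{y\in T}\ip Gy$. For general $T$, let $w(T)$ be the supremum over its finite subsets. We use the following known results.

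\begin{description}
\item[Anderson's inequality \cite{An}.] If $D$ is closed, convex and symmetric, then $\gamma(D+z)\le\gamma(D)$ for all $z$.
\item[Harg\'e's inequality \cite{Ha}.] If $\gamma'$ is a centered Gaussian measure on $\R^d$, $f\ge0$ is convex, and $D$ is convex and symmetric, then $\int_Df\,d\gamma'\le\gamma'(D)\int f\,d\gamma'$.
\item[Gaussian concentration \cite{Le}.] If $\xi$ is the maximum of finitely many jointly Gaussian variables of variance at most $r^2$, then $\Ex e^{\lambda(\xi-\Ex\xi)}\le e^{\lambda^2r^2/2}$ for all $\lambda\in\R$.
\item[Functional Santal\'o inequality \cite{AKM,Ba}.] If $f$ is even and convex on $\R^N$ and $0<\int e^{-f}<\infty$, then $\int e^{-f}\int e^{-f^*}\le(2\pi)^N$.
\item[Majorizing measure theorem \cite{Ta}.] If $w(T)<\infty$, there is a probability measure $\tau$ on $T$ such that, with a universal constant $C$,
\[
\sup_{y\in T}\int_0^\infty\sqrt{\log\frac1{\tau(B(y,s))}}\,ds\le Cw(T).
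\]
\end{description}

A standard change of measure turns the last result into a bound for $\psi_p$.

\begin{lem}\label{lem:mm}
Let $T$ be a Borel set of diameter at most $r$, where $r>0$, and let $\nu(T)=e^{1-\ell}>0$. Then, for $p\ge1$ and with a universal constant $C$,
\[
\int_T\psi_p(y,\ep)\,d\nu(y)\le\nu(T)\big[Cw(T)+2r\sqrt\ell+\ep\Lambda_p(\ell)\big].
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:mm}]
We may assume $w(T)<\infty$. Let $\tau$ be as above, let $\sigma=\nu(\cdot\mid T)$, and put $J_s(y)=\tau(B(y,s/2))/\sigma(B(y,s))$. If $\|y-z\|\le s/2$, then $B(z,s/2)\subset B(y,s)$. Fubini's theorem therefore gives
\[
\int J_s\,d\sigma=\int\!\!\int_{B(z,s/2)}\frac{d\sigma(y)}{\sigma(B(y,s))}\,d\tau(z)\le1 .
\]
Since $\nu\ge\nu(T)\sigma$ and $\log J_s\le J_s$, we have
\[
\sqrt{h_y(s)}\le\sqrt\ell+\sqrt{\log\frac1{\tau(B(y,s/2))}}+\sqrt{J_s(y)} .
\]
Integration yields $\int\!\int_0^r\sqrt{h_y(s)}\,ds\,d\sigma(y)\le r\sqrt\ell+Cw(T)+r$. Moreover, $\ell\ge1$ and $h_y(r)\le\ell$ for $y\in T$. It remains to use the radius $r$ in the definition of $\psi_p$.
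\end{proof}

\subsection{Nets adapted to the target}

For $u\ge1$, let $r_y(u)=\inf\{r>0:\nu(B(y,r))\ge e^{-u}\}$. This radius is $1$-Lipschitz in $y$ and nonincreasing in $u$. It tends to $0$ as $u\to\infty$ for $\nu$-a.e.\ $y$. For $r>0$,
\begin{equation}\label{eq:inverse}
h_y(r)\le1+u\quad\Longleftrightarrow\quad r\ge r_y(u).
\end{equation}

\begin{lem}\label{lem:net}
For $u\ge1$ and $\delta>0$, there is a set $Z$ with $\#Z\le e^u$ such that $\dist(y,Z)\le3(r_y(u)+\delta)$ for all $y\in H$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Each ball $B_y=B(y,r_y(u)+\delta)$ has mass at least $e^{-u}$. We select such balls one at a time. Among those disjoint from the balls already selected, we take one whose radius is at most twice the infimum of their radii. The process stops after at most $e^u$ steps. For any $y$, the first selected ball that meets $B_y$ has radius at most twice that of $B_y$. The centers of the selected balls form the required set.
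\end{proof}

\section{A covering theorem for the slopes of a convex function}\label{sec:cover}

In this section, $\mu_0$ is a reference measure, $\Phi$ is any proper lower semicontinuous convex function on $H$, and $E$ is given by \eqref{eq:slack}. Fix $t>0$. The convex set $\{x:E(x,y)\le t\}$ is the section of $\Phi$ with slope $y$ and height $t$. We denote its measure by
\[
v_t(y)=\mu_0\{x:E(x,y)\le t\}.
\]
A plan with small excess cost and small divergence can exist only if most sections are large. We show that there are few slopes with large sections.

\begin{thm}[Covering theorem]\label{thm:cover}
Let $n\ge1$, $0<\eta\le1$ and $L=\{y\in H:v_t(y)\ge e^{-n}\}$.
\begin{enumerate}[\rm(i)]
\item $L$ can be covered by at most $2e^{(2+\eta)n}$ balls of radius $34t/(\eta\sqrt n)$.
\item Every nonempty $T\subset L$ of diameter at most $r$ satisfies $w(T)\le3t+3r\sqrt n$.
\end{enumerate}
\end{thm}

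The proof begins by symmetrizing the sections about a random midpoint. This is a probabilistic version of the Macbeath regions used in cap covering theorems \cite{BL}. For a finite nonempty $A\subset H$, put
\[
\omega_A(x)=\max_{y,y'\in A}\ip{x}{y-y'},\qquad m(A)=\gamma\{\omega_A\le6t\}.
\]
We set $m(\emptyset)=0$, and products containing this factor are zero.

\begin{lem}\label{lem:midpoint}
For every finite $T\subset H$, there is a random subset $\cA$ of $T$ such that
\[
v_t(y)^2\le\Ex\big[m(\cA)\mathbf 1_{\{y\in\cA\}}\big]\qquad\text{for all }y\in T.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:midpoint}]
Let $X_1,X_2$ be independent with law $\mu_0$, and put
\[
\bar X=\frac{X_1+X_2}2,\qquad U=\frac{X_1-X_2}2,\qquad \cA=\{y\in T:E(\bar X,y)\le t\}.
\]
Fix $y\in T$. The event that $E(X_i,y)\le t$ for both $i=1,2$ has probability $v_t(y)^2$. On this event, $y\in\cA$ by convexity. Moreover, for every $y'\in\cA$ and $i=1,2$,
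\[
\ip{X_i-\bar X}{y'-y}=E(X_i,y)+E(\bar X,y')-E(X_i,y')-E(\bar X,y)\le2t,
\]
where all terms are finite. Thus $|\ip U{y'-y}|\le2t$ for all $y'\in\cA$, and hence $\omega_\cA(U)\le4t$. We have shown that
\[
v_t(y)^2\le\Pb\big(y\in\cA,\ \omega_\cA(U)\le4t\big).
\]
The set $\cA$ is a function of $\bar X$ taking finitely many values, and $4\sqrt2\le6$. It therefore suffices to prove that
\begin{equation}\label{eq:anderson}
\Pb(U\in D\mid\bar X)\le\gamma(\sqrt2D)
\end{equation}
for each closed symmetric convex set $D$.

In case (a) of Definition \ref{dfn:source}, write $X_i=Z_i+G_i$ with independent $Z_i\sim\zeta$ and $G_i\sim\gamma$. Given $Z_1$, $Z_2$ and $G_1+G_2$, the vector $U$ is distributed as a translate of $G/\sqrt2$. So \eqref{eq:anderson} follows from Anderson's inequality. In case (b), the law of $U$ given $\bar X=x$ has a density with respect to $N(0,I/2)$ proportional to $\exp(|u|^2-V(x+u)-V(x-u))$. This function of $u$ is convex, and \eqref{eq:anderson} follows from Harg\'e's inequality.
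\end{proof}

The next estimate takes the place of Minty's parametrization. Its proof bounds the size of $A$ in terms of the small ball probability $m(A)$, in the spirit of Kuelbs--Li \cite{KL}. The measure of size is the Wills functional; see \cite{Mo,Vit} for its relation to Gaussian processes and metric entropy.

\begin{prop}\label{prop:energy}
For every probability measure $\sigma$ on $H$ and every $s>0$,
\begin{equation}\label{eq:energy}
\Big(\int v_t\,d\sigma\Big)^2\le e^{6t/s}\iint\exp\Big(-\frac{\|y-y'\|^2}{8s^2}\Big)\,d\sigma(y)\,d\sigma(y').
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:energy}]
We may assume that $\sigma$ has finite support $T$. The general case follows by applying \eqref{eq:energy} to the empirical measure of independent samples from $\sigma$, taking expectations, and letting the sample size tend to infinity.

Choose a linear isometry $y\mapsto\hat y$ from $(\operatorname{span}T,\|\cdot\|/s)$ into a Euclidean space $\R^N$. Then $(\ip Gy/s)_{y\in T}$ has the law of $(g\cdot\hat y)_{y\in T}$, where $g$ is a standard Gaussian vector in $\R^N$. For nonempty $A\subset T$, let
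\[
p_y(z)=(2\pi)^{-N/2}e^{-|z-\hat y|^2/2},\qquad W(A)=\int_{\R^N}\max_{y\in A}p_y(z)\,dz .
\]
The function $f(x)=|x|^2/2+\max_{y,y'\in A}x\cdot(\hat y-\hat y')$ is even and convex, and
\[
\int e^{-f}=(2\pi)^{N/2}\,\Ex e^{-\omega_A(G)/s}\ge(2\pi)^{N/2}e^{-6t/s}m(A).
\]
Fix $y_0\in A$. For each $y\in A$ we have $f(x)\ge|x|^2/2+x\cdot(\hat y-\hat y_0)$, so $f^*(z)\le|z+\hat y_0-\hat y|^2/2$. Hence $\int e^{-f^*}\ge(2\pi)^{N/2}W(A)$. The functional Santal\'o inequality now gives
\begin{equation}\label{eq:wills}
m(A)W(A)\le e^{6t/s}.
\end{equation}

Let $P(z)=\max_{y\in T}v_t(y)^2p_y(z)$. By Lemma \ref{lem:midpoint},
\[
P(z)\le\Ex\Big[m(\cA)\max_{y\in\cA}p_y(z)\Big],
\]
and so $\int P\le e^{6t/s}$ by \eqref{eq:wills}. Finally,
\[
\int v_t\,d\sigma=\iint v_t(y)p_y(z)\,d\sigma(y)\,dz\le\int\sqrt{P(z)}\int\sqrt{p_y(z)}\,d\sigma(y)\,dz .
\]
The Cauchy--Schwarz inequality and the identity $\int\sqrt{p_yp_{y'}}\,dz=e^{-|\hat y-\hat y'|^2/8}$ give \eqref{eq:energy}.
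\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
(i) Suppose that $L$ contains $N$ points with mutual distances greater than $34t/(\eta\sqrt n)$. Apply \eqref{eq:energy} to the uniform measure on these points, with $s=6t/(\eta n)$. Since $34^2/(8\cdot6^2)\ge4$, we obtain
\[
e^{-(2+\eta)n}\le\frac1N+e^{-4n}\le\frac1N+\frac12e^{-(2+\eta)n}.
\]
Thus $N\le2e^{(2+\eta)n}$. A maximal family of such points provides the centers of the covering.

(ii) We may assume that $T$ is finite and $r>0$. Fix $y_0\in T$ and $\lambda>0$. For nonempty $A\subset T$, put $g_A(x)=\max_{y\in A}\ip x{y-y_0}$. We have $\Ex g_A(G)=w(A)$ and $\Ex\omega_A(G)=2w(A)$. Gaussian concentration gives
\[
\int e^{\lambda g_A}d\gamma\le e^{\lambda w(A)+\lambda^2r^2/2},
\qquad
m(A)e^{-3\lambda t}\le\int e^{-\lambda\omega_A/2}d\gamma\le e^{-\lambda w(A)+\lambda^2r^2/8}.
\]
Multiplying these, we get $m(A)\int e^{\lambda g_A}d\gamma\le e^{3\lambda t+\lambda^2r^2}$. For fixed $x$, Lemma \ref{lem:midpoint} at a point $y$ where $g_T(x)$ is attained yields
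\[
e^{-2n}e^{\lambda g_T(x)}\le\Ex\big[m(\cA)e^{\lambda g_\cA(x)}\big].
\]
We integrate with respect to $\gamma$ and use Jensen's inequality to obtain
\[
\lambda w(T)\le2n+3\lambda t+\lambda^2r^2.
\]
The choice $\lambda=\sqrt n/r$ proves the claim.
\end{proof}

\section{Two-sided estimate of the regularization error}\label{sec:main}

\subsection{The lower bound}

We sort the points of the target according to the size of their sections. The value of any plan controls the distribution of the resulting levels, and the covering theorem controls $\psi_p$ on each level.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
In this proof, $C$ depends only on $M$, $q_0$ and $\theta$. Put $\kappa=1-\theta(q_0-1)$. Since $\kappa/\theta>2$, we can choose $\eta\in(0,1/2]$, depending only on $q_0$ and $\theta$, such that $b=(1-\eta)/\theta$ satisfies
\begin{equation}\label{eq:b}
\kappa b\ge2+2\eta.
\end{equation}
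For integers $n\ge1$, define
\[
t_n=\ep\Lambda_p(bn)=\frac\ep\theta\Lambda_q\big((1-\eta)n\big),
\]
where we used \eqref{eq:L2}. By \eqref{eq:L1}, we have $t_1\le C\ep$, $t_{n+1}\le Ct_n$ and $t_n\to\infty$. With $E$ from \eqref{eq:excess} and $\mu_0$ from $(\mathrm G_M)$, let
\[
N(y)=\inf\{n\ge1:v_{t_n}(y)\ge e^{-n}\}.
\]

\emph{Step 1.} We show that $N<\infty$ $\nu$-a.e.\ and
\begin{equation}\label{eq:step1}
\int t_{N(y)}\,d\nu(y)\le C\big(\Delta_q(\ep)+\ep\big).
\end{equation}
Let $\pi=\pi_y(dx)\nu(dy)$ be a coupling with finite divergence. Put
\[
\bar E(y)=\int E(x,y)\,d\pi_y(x),\qquad i(y)=\int\log\frac{d\pi_y}{d\mu}\,d\pi_y\ \ge0.
\]
By Jensen's inequality and \eqref{eq:excess},
\begin{equation}\label{eq:budget}
\int\big[\bar E(y)+\ep\Lambda_q(i(y))\big]\,d\nu(y)\le\int c\,d\pi+\ep D_q(\pi,\mu\otimes\nu)-\OT .
\end{equation}
Let $1\le n<N(y)$ and $S=\{x:E(x,y)\le t_n\}$, so that $\mu(S)\le Me^{-n}$. Either $t_n\le\bar E(y)/\eta$, or Markov's inequality gives $\pi_y(S)\ge1-\eta$. In the second case, the data processing inequality for the partition $\{S,S^c\}$ yields
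\[
i(y)\ge\pi_y(S)\log\frac1{\mu(S)}-\log2\ge(1-\eta)n-\log(2M).
\]
Then $t_n\le\ep\theta^{-1}\Lambda_q(i(y)+\log(2M))$. By \eqref{eq:L1}, in both cases
\[
t_n\le C\big[\bar E(y)+\ep\Lambda_q(i(y))+\ep\big].
\]
The right-hand side is finite a.e., so $N<\infty$ a.e. Since $t_1\le C\ep$ and $t_{n+1}\le Ct_n$, the same bound holds for $n=N(y)$ with a larger $C$. We integrate, use \eqref{eq:budget}, and take the infimum over $\pi$ to obtain \eqref{eq:step1}.

\emph{Step 2.} Fix $n\ge1$. By Theorem \ref{thm:cover}, the set $\{N=n\}$ can be partitioned into at most $2e^{(2+\eta)n}$ Borel sets $T$, each of diameter at most $68t_n/(\eta\sqrt n)$ and with $w(T)\le Ct_n$. If $\nu(T)=e^{1-\ell}>0$, Lemma \ref{lem:mm} gives
\begin{equation}\label{eq:piece}
\int_T\psi_p(y,\ep)\,d\nu(y)\le\nu(T)\Big[Ct_n\big(1+\sqrt{\ell/n}\big)+\ep\Lambda_p(\ell)\Big].
\end{equation}
If $\ell\le bn$, the right-hand side is at most $Ct_n\nu(T)$.

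If $\ell>bn$, then $t_n\ell/(bn)\le\ep\Lambda_p(\ell)$, because $\Lambda_p(u)/u$ is nondecreasing. The bracket in \eqref{eq:piece} is then at most $C\ep\Lambda_p(\ell)\le C\ep\ell e^{(1-\kappa)\ell}$. The function $\ell e^{-\kappa\ell}$ decreases for $\ell\ge1/\kappa$. In view of \eqref{eq:b}, the right-hand side of \eqref{eq:piece} is therefore at most
\[
C\ep\ell e^{-\kappa\ell}\le C\ep ne^{-(2+2\eta)n}.
\]
Summing over the sets $T$, we find
\[
\int_{\{N=n\}}\psi_p(y,\ep)\,d\nu(y)\le Ct_n\,\nu\{N=n\}+C\ep ne^{-\eta n}.
\]
Summation over $n$ and \eqref{eq:step1} complete the proof.
\end{proof}

\subsection{The upper bound}

We use a block approximation of an optimal plan, as in the double shadow construction of \cite{EN,SY}. Here the size of the blocks varies from point to point, and their transport cost is estimated by chaining. In this subsection, $C$ depends only on $q_0$.

For integers $n\ge1$, let $\rho_n=\ep\Lambda_q(n)/\sqrt n$. The sequence $\rho_n/\sqrt n$ is nondecreasing, and $\rho_1\ge\ep$. Define
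\[
n(y)=\min\{n\ge1:\nu(B(y,\rho_n))\ge e^{-n}\},\qquad\rho(y)=\rho_{n(y)}.
\]
Note that $\rho(y)\sqrt{n(y)}=\ep\Lambda_q(n(y))$.

\begin{lem}\label{lem:radius}
For every $y\in H$,
\[
\ep\Lambda_q(n(y))+\int_0^{\rho(y)}\sqrt{h_y(s)}\,ds\le C\psi_q(y,\ep).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:radius}]
Fix $r>0$. Write $n=n(y)$, $u=h_y(r)$ and $P=\int_0^r\sqrt{h_y}+\ep\Lambda_q(u)$.

If $n=1$, then $\ep\Lambda_q(n)\le P$ because $u\ge1$. If $n\ge2$, then $h_y(\rho_{n-1})>n$. In this case, $r\le\rho_{n-1}$ implies $P\ge\ep\Lambda_q(n)$, while $r>\rho_{n-1}$ implies $P\ge\rho_{n-1}\sqrt n\ge\ep\Lambda_q(n-1)$. By \eqref{eq:L1}, we always have $\ep\Lambda_q(n)\le CP$.

Next, $\int_0^{\rho_n}\sqrt{h_y}\le P+\rho_n\sqrt u$ because $h_y$ is nonincreasing, and
\[
\rho_n\sqrt u=\ep\Lambda_q(n)\sqrt{u/n}\le\ep\Lambda_q(\max\{n,u\})\le CP.
\]
Taking the infimum over $r$ proves the lemma.
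\end{proof}

The blocks are obtained from the greedy rule of Mettu--Plaxton \cite{MP} for facility location.

\begin{lem}\label{lem:partition}
There are sets $Z_n\subset\{y:n(y)=n\}$ with $\#Z_n\le e^n$, and a Borel map $z:H\to\bigcup_nZ_n$, such that for every $y\in H$,
\[
\|y-z(y)\|\le2\rho(y),\qquad\rho(z(y))\le2\rho(y),\qquad n(z(y))\le4n(y).
\]
Moreover, the block $\mathcal C(y)=\{y':z(y')=z(y)\}$ satisfies $\nu(\mathcal C(y))\ge e^{-n(z(y))}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
Inductively, let $Z_n$ be a maximal subset of $\{y:n(y)=n\}$ whose points are at distance greater than $2\rho_n$ from each other and from $Z_1\cup\dots\cup Z_{n-1}$. We call the selected points centers. The balls $B(z,\rho(z))$ around the centers are disjoint and have mass at least $e^{-n(z)}$. Hence $\#Z_n\le e^n$. By maximality, every $y$ has a center $z'$ with $n(z')\le n(y)$ and $\|y-z'\|\le2\rho(y)$. We take the first such $z'$ in a fixed enumeration.

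If $y\in B(z,\rho(z))$ for some center $z$, put $z(y)=z$. Otherwise put $z(y)=z'$. Each block contains the ball around its center, which gives the bound on its mass. The three inequalities are clear unless $y\in B(z,\rho(z))$ and $n(z)>n(y)$. In that case,
\[
2\rho(z)<\|z-z'\|\le\rho(z)+2\rho(y).
\]
Thus $\|y-z\|\le\rho(z)<2\rho(y)$, and $\sqrt{n(z)/n(y)}\le\rho(z)/\rho(y)<2$.
\end{proof}

\begin{lem}\label{lem:chain}
Suppose that $\mu$ satisfies $(\mathrm S_K)$. For any random vectors $X\sim\mu$ and $Y\sim\nu$ on a common probability space,
\[
\Ex\big|\ip{X-\bar x}{Y-z(Y)}\big|\le CK\Psi_q(\ep).
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Let $\tilde X$ be the orthogonal projection of $X-\bar x$ onto the span of finitely many eigenvectors of $\Sigma$. By Fatou's lemma, it suffices to prove the estimate for $\tilde X$. The projection does not increase $\|\cdot\|$, so the law of $\tilde X$ satisfies $(\mathrm S_K)$. In addition, $\ip{\tilde X}{\cdot}$ is continuous for $\|\cdot\|$.

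For $k\ge2$, Lemma \ref{lem:net} gives a Borel map $a_k$ with at most $e^{2^k}$ values such that
\[
\|y-a_k(y)\|\le3s_k(y),\qquad s_k(y)=r_y(2^k)+\ep2^{-k}.
\]
Let $T_k$ consist of the values of $a_2,\dots,a_k$ and the points of $Z_n$ for $n\le2^k$. Then $\#T_k\le4e^{2^k}\le e^{2^{k+1}}$. Let $\xi_k$ be the maximum of $\ip{\tilde X}{a-a'}/\|a-a'\|$ over distinct $a,a'\in T_k$, with $\xi_k=0$ if $\#T_k=1$. The union bound gives $\Pb(\xi_k>Kv)\le\exp(2^{k+2}-v^2/2)$ for $v>0$. Integrating this tail, we get
\begin{equation}\label{eq:xi}
\Ex\big(\xi_k-4K\sqrt{q_02^k}\big)_+\le Ke^{-4q_02^k}.
\end{equation}

Let $k(y)$ be the least integer with $2^{k(y)}\ge4n(y)$. Then $z(y)\in T_{k(y)}$. Define
\[
d_k(y)=\begin{cases}
0&\text{if }k<k(y),\\
\|a_k(y)-z(y)\|&\text{if }k=k(y),\\
\|a_k(y)-a_{k-1}(y)\|&\text{if }k>k(y).
\end{cases}
\]
Since $\|Y-a_k(Y)\|\to0$ almost surely,
\begin{equation}\label{eq:chain}
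\big|\ip{\tilde X}{Y-z(Y)}\big|\le\sum_{k\ge2}\xi_kd_k(Y).
\end{equation}

We need two bounds on $d_k$. For $k\ge k(y)$ we have $r_y(2^k)\le\rho(y)\le\rho_{2^k}$, and hence $s_k(y)\le2\rho(y)$. It follows that $d_{k(y)}(y)\le8\rho(y)$, and that $d_k(y)\le6s_{k-1}(y)\le12\rho(y)$ for $k>k(y)$. This gives, first,
\begin{equation}\label{eq:d1}
d_k(y)\le12\rho_{2^k}\le12\ep2^{k/2}e^{(q_0-1)2^k}\qquad\text{for all $k$ and $y$}.
\end{equation}
Second, $0<s<r_y(2^k)$ implies $2^k<h_y(s)$ by \eqref{eq:inverse}. Therefore
\[
\sum_{k\ge k(y)}2^{k/2}r_y(2^k)
=\int_0^{\rho(y)}\sum_{k\ge k(y)}2^{k/2}\mathbf 1_{\{s<r_y(2^k)\}}\,ds
\le4\int_0^{\rho(y)}\sqrt{h_y(s)}\,ds .
\]
Using $2^{k(y)}<8n(y)$, Lemma \ref{lem:radius} and $\ep\le\psi_q(y,\ep)$, we obtain
\begin{equation}\label{eq:d2}
\sum_k2^{k/2}d_k(y)\le C\Big[\rho(y)\sqrt{n(y)}+\int_0^{\rho(y)}\sqrt{h_y(s)}\,ds+\ep\Big]\le C\psi_q(y,\ep).
\end{equation}

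In \eqref{eq:chain}, bound $\xi_k$ by $4K\sqrt{q_02^k}+(\xi_k-4K\sqrt{q_02^k})_+$ and take expectations. The first part contributes at most $CK\Psi_q(\ep)$ by \eqref{eq:d2}. By \eqref{eq:xi} and \eqref{eq:d1}, the second contributes at most $CK\ep\le CK\Psi_q(\ep)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $(X,Y)$ be an optimal coupling for $\OT$. Given $(X,Y)$, draw $Y'$ from $\nu(\cdot\mid\mathcal C(Y))$. Then $Y'\sim\nu$ and $z(Y')=z(Y)$. Let $\pi\in\Pi(\mu,\nu)$ be the law of $(X,Y')$. Its density satisfies
\[
\frac{d\pi}{d(\mu\otimes\nu)}(x,y)=\frac{\Pb(Y\in\mathcal C(y)\mid X=x)}{\nu(\mathcal C(y))}\le e^{n(z(y))}.
\]
By Lemmas \ref{lem:partition} and \ref{lem:radius},
\[
\ep D_q(\pi,\mu\otimes\nu)\le\int\rho(z(y))\sqrt{n(z(y))}\,d\nu(y)\le4\int\ep\Lambda_q(n(y))\,d\nu(y)\le C\Psi_q(\ep).
\]
Since $Y$ and $Y'$ have the same law,
\[
\int c\,d\pi-\OT=\Ex\ip{X-\bar x}{Y-Y'}.
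\]
Write $Y-Y'=(Y-z(Y))-(Y'-z(Y'))$, and apply Lemma \ref{lem:chain} to $(X,Y)$ and to $(X,Y')$. This bounds the last expression by $CK\Psi_q(\ep)$. As $\ep\le\Psi_q(\ep)$, the proof is complete.
\end{proof}

\section{Convergence rates in infinite and finite dimensions}\label{sec:rates}

From now on, constants may depend on $\mu$ and $\nu$, but not on $\ep$.

\subsection{Rates in terms of quantization}

For $u,R\ge1$, put
\[
\bar r(u)=\int r_y(u)\,d\nu(y),\qquad\Gamma(R)=\int\!\!\int_0^{r_y(R)}\sqrt{h_y(s)}\,ds\,d\nu(y).
\]
The function $y\mapsto r_y(1)$ is Lipschitz, so it belongs to $L^2(\nu)$.

\begin{lem}\label{lem:GD}
For $R\ge1$, we have $\cD(R)\le C\Gamma(R)$ and $\Gamma(4R)\le C\cD(R)+Ce^{-R/2}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:GD}]
By \eqref{eq:inverse} and Fubini's theorem,
\begin{equation}\label{eq:layer}
\Gamma(R)=\sqrt{1+R}\;\bar r(R)+\int_R^\infty\frac{\bar r(u)}{2\sqrt{1+u}}\,du.
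\end{equation}
Lemma \ref{lem:net} gives $Q(e^u)\le3\bar r(u)$, which proves the first inequality.

For the second, let $\#Z\le e^u$, and let $(\mathcal V_z)_{z\in Z}$ be a Borel partition of $H$ according to the nearest point of $Z$. For $y\in\mathcal V_z$, the ball $B(y,2\|y-z\|)$ contains the set $\{y'\in\mathcal V_z:\|y'-z\|\le\|y-z\|\}$. The points $y\in\mathcal V_z$ for which this set has mass less than $e^{-2u}$ have total mass at most $e^{-2u}$. Hence $r_y(2u)\le2\dist(y,Z)$ outside a set of mass at most $e^{-u}$. On that set we use $r_y(2u)\le r_y(1)$ and the Cauchy--Schwarz inequality. Taking the infimum over $Z$, we get
\[
\bar r(2u)\le2Q(e^u)+Ce^{-u/2}.
\]
Since $\bar r$ is nonincreasing, \eqref{eq:layer} gives $\Gamma(4R)\le C\int_R^\infty\bar r(2u)u^{-1/2}\,du$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Letting $r$ decrease to $r_y(4R)$ in the definition of $\psi_q$, we see that $\Psi_q(\ep)\le\Gamma(4R)+\ep\Lambda_q(1+4R)$. Theorem \ref{thm:main}(i) and Lemma \ref{lem:GD} then give
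\begin{equation}\label{eq:generalupper}
\Delta_q(\ep)\le C\big[\cD(R)+e^{-R/2}+\ep\Lambda_q(5R)\big]\qquad\text{for all }R\ge1.
\end{equation}
This holds uniformly in $1\le q\le q_0$. For fixed $q>1$, the choice $R=a\log\frac1\ep$ with $a=1/(5q)$ yields the upper bound in \eqref{eq:quant}.

For the lower bound, let $p=1+(q-1)/(q+2)$, $b=3/(p-1)$ and $R=b\log\frac1\ep$. For small $\ep$, we have $R\ge1$ and $\Lambda_p(u)\ge u/\ep^2$ for all $u\ge R$. Fix $y\in H$ and $r>0$, and put $u=h_y(r)$. If $r<r_y(R)$, then $u>R$ by \eqref{eq:inverse}, and
\[
\int_r^{r_y(R)}\sqrt{h_y(s)}\,ds\le r_y(1)\sqrt u\le\ep r_y(1)^2+\frac u\ep\le\ep r_y(1)^2+\ep\Lambda_p(u).
\]
So for every $r>0$,
\[
\int_0^{r_y(R)}\sqrt{h_y(s)}\,ds\le\int_0^r\sqrt{h_y(s)}\,ds+\ep\Lambda_p(h_y(r))+\ep r_y(1)^2 .
\]
Taking the infimum over $r$ and integrating, we get $\Gamma(R)\le\Psi_p(\ep)+C\ep$. Lemma \ref{lem:GD} and Theorem \ref{thm:main}(ii) with $q_0=q$ now give $\cD(R)\le C(\Delta_q(\ep)+\ep)$. This proves \eqref{eq:quant}, and shows that $\cD$ is finite.

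(i) By \eqref{eq:quant}, $\Delta_q$ decays polynomially if and only if $\cD$ decays exponentially. If $Q(n)=O(n^{-1/\beta})$, then $\cD(R)=O(e^{-R/\beta})$. The converse follows from $\cD(R)\ge\sqrt{R/2}\,Q(e^{2R})$.

(ii) The doubling condition makes $\cD(aR)$ and $\cD(bR)$ comparable to $\cD(R)$. It also implies $\cD(R)\ge cR^{-C}$ for large $R$, so the powers of $\ep$ in \eqref{eq:quant} are negligible.

(iii) Here $\cD(R)\asymp R^{1/2-s}$, so (ii) applies. For the bound on $\Delta_1$, use \eqref{eq:generalupper} with $q=1$ and $R=\ep^{-2/(2s+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wiener}]
Let $\gamma$ be the Wiener measure and $\mu,\nu\le M\gamma$. Then $(\mathrm G_M)$ holds. The tail bound $\mu\{x:|\ip xu|>v\|u\|\}\le2Me^{-v^2/2}$ gives $(\mathrm S_K)$ with $K$ depending only on $M$. The eigenvalues of $\Sigma$ are $\lambda_k=(\pi(k-\frac12))^{-2}$. For the norm $\|\cdot\|$, the vector $G$ has orthonormal coordinates $\lambda_kg_k$, where the $g_k$ are independent standard Gaussian variables.

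We recall two standard estimates; compare \cite{LP}. First, for $k\le j$, quantize $g_k$ with $\lfloor(j/k)^2\rfloor$ points and mean squared error at most $C(k/j)^4$, and replace the other coordinates by $0$. This uses at most $(j^j/j!)^2\le e^{2j}$ points, and the total mean squared error is at most $Cj^{-3}$. Since $\nu\le M\gamma$, we get $Q(e^u)\le Cu^{-3/2}$ and $\cD(R)\le C/R$. Second, by Anderson's inequality,
\[
\gamma(B(y,r))\le\Pb\Big(\sum_{k\le j}g_k^2\le r^2\lambda_j^{-2}\Big)\le e^{-j}\qquad\text{if }r^2\le cj^{-3}.
\]
Together with $h_y\ge1$, this gives $h_y(r)\ge cr^{-2/3}$ for all $y$ and $r$. Hence $\int_0^r\sqrt{h_y}\ge cr^{2/3}\ge c'/h_y(r)$.

Define $R_*$ by $\Lambda_q(R_*)=\ep^{-1/2}$. The assertion is that $\Delta_q(\ep)\asymp1/R_*$. For $1\le q\le2$, we have $\log(1+\ep^{-1/2})\le R_*\le\ep^{-1/2}$. So \eqref{eq:generalupper} with $R=R_*/5$ gives $\Delta_q(\ep)\le C/R_*$ for small $\ep$. Conversely, Theorem \ref{thm:main}(ii) with $q_0=2$ and $\theta=1/4$, together with \eqref{eq:L2}, gives
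\[
\Delta_q(\ep)+\ep\ge c\inf_{R>0}\Big\{\frac1R+\ep\Lambda_q(R)\Big\}.
\]
By the Cauchy--Schwarz inequality, $\Lambda_q(R_*)^2\le R_*\Lambda_q(2R_*)/2$, that is, $\ep\Lambda_q(2R_*)\ge2/R_*$. The infimum is therefore at least $1/(2R_*)$. Finally, $\ep\le\sqrt\ep/R_*$ is negligible.
\end{proof}

\subsection{Targets of finite dimension}

The following lemma converts a bound on the sublevel sets of $E$ into a rate.

\begin{lem}\label{lem:holder}
Let $q>1$, and let $E\ge0$ be a Borel function satisfying \eqref{eq:excess}. Suppose that there are $\alpha,\kappa>0$ and a Borel set $A\subset H\times H$ such that $\pi(A)\ge2\kappa$ for all $\pi\in\Pi(\mu,\nu)$, and
\[
(\mu\otimes\nu)(A\cap\{E\le t\})\le Ct^\alpha\qquad\text{for all }t>0.
\]
Then $\Delta_q(\ep)\ge c\,\ep^{1/((q-1)\alpha+1)}$ for small $\ep$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:holder}]
Put $\delta=\Delta_q(\ep)+\ep$. Choose a coupling $\pi=\varrho\,(\mu\otimes\nu)$ with $\int E\,d\pi+\ep D_q(\pi,\mu\otimes\nu)\le\delta$. By Markov's inequality, the set $A'=A\cap\{E\le\delta/\kappa\}$ satisfies $\pi(A')\ge\kappa$. H\"older's inequality gives
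\[
\frac{q\delta}\ep\ge1+(q-1)D_q(\pi,\mu\otimes\nu)=\int\varrho^q\,d(\mu\otimes\nu)\ge\frac{\pi(A')^q}{(\mu\otimes\nu)(A')^{q-1}}\ge c\,\delta^{-(q-1)\alpha}.
\]
Thus $\delta\ge c\,\ep^{1/((q-1)\alpha+1)}$. The term $\ep$ in $\delta$ is of smaller order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frostman}]
Let $\mu\ll\mu_0$ and $\kappa=\nu(F)/3$. Choose $M$ such that $\Omega=\{d\mu/d\mu_0\le M\}$ has $\mu(\Omega)\ge1-\kappa$. Every coupling gives mass at least $2\kappa$ to $A=\Omega\times F$. For $\sigma=\nu(\cdot\mid F)$ and every $y$,
\[
\int e^{-\|y-y'\|^2/(8t^2)}\,d\sigma(y')=\int_0^\infty\sigma\big(B(y,t\sqrt{8u})\big)e^{-u}\,du\le Ct^\beta .
\]
Proposition \ref{prop:energy} with $s=t$ therefore yields
\[
(\mu\otimes\nu)(A\cap\{E\le t\})\le M\int v_t\,d\sigma\le Ct^{\beta/2}.
\]
We conclude by Lemma \ref{lem:holder} with $\alpha=\beta/2$.
\end{proof}

\section{Sharpness of the two-sided estimate}\label{sec:sharp}

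In the first example, each scale of the target occupies its own direction. In the second, a small part of the target is sent to the curved boundary of the source.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Let $(\mathbf e_k)_{k\ge1}$ be the standard basis of $\ell^2$, let $\Sigma\mathbf e_k=k^{-2}\mathbf e_k$, and put $\lambda=2^{-1/\beta}$. Let $\mu=\gamma$ and $\nu$ be the laws of
\[
X=\sum_kk^{-1}g_k\mathbf e_k\qquad\text{and}\qquad Y=\sum_kk\lambda^k\chi_k\mathbf e_k,
\]
where the $g_k$ are independent standard Gaussian variables and the $\chi_k$ are independent symmetric signs. If two sign sequences first differ at the index $k$, the corresponding points are at a distance between $2\lambda^k$ and $2\lambda^k/\sqrt{1-\lambda^2}$. Hence $\nu(B(y,r))\asymp r^\beta$ on the support of $\nu$ for $r\le1$.

Since $\ip XY=\sum_k\lambda^kg_k\chi_k$, the coupling $\chi_k=\operatorname{sign}g_k$ is optimal, and \eqref{eq:excess} holds with
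\[
E=\sum_k\lambda^k\big(|g_k|-\chi_kg_k\big).
\]
Take instead $\chi_k=\operatorname{sign}g_k$ for $k\le n$, and draw the other signs independently of $X$. This shows that $\Delta_q(\ep)\le C\lambda^n+\ep\phi_q(2^n)$. Choosing $\lambda^n\asymp\ep^{1/((q-1)\beta+1)}$ gives the upper bound.

For the lower bound, let $0<t\le1$, and let $n\ge0$ be the largest integer with $\lambda^n\ge t$. Under $\mu\otimes\nu$, the terms of $E$ are independent. The $k$-th term equals $0$ or $2\lambda^k|g_k|$, each with probability $1/2$. Therefore
\[
(\mu\otimes\nu)\{E\le t\}\le e\int e^{-E/t}\,d(\mu\otimes\nu)\le e\prod_{k=1}^n\frac{1+t\lambda^{-k}}2\le C2^{-n}\le2Ct^\beta .
\]
For $t>1$, such a bound is trivial. Lemma \ref{lem:holder} with $A=H\times H$ and $\alpha=\beta$ gives the lower bound.

Finally, let $1\le p<q$ and $r=\ep^{1/((p-1)\beta+1)}$. Using this radius in $\psi_p$ gives $\Psi_p(\ep)\le Cr\log\frac1r$ for small $\ep$. Hence $\Psi_p(\ep)/\Delta_q(\ep)\to0$.
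\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
Put $\delta=(q-1)(d+1)/2$. Since $p-1>(q-1)/(q+1)$, for all large $d$ and a small $\eta\in(0,1)$ we have
\begin{equation}\label{eq:dlarge}
\delta>1\qquad\text{and}\qquad(p-1)\big[\delta+(1-\eta)(d-1)\big]>\delta.
\end{equation}
In this proof, constants depend only on $d$, $p$ and $q$.

Let $\sigma$ be the uniform probability measure on the unit sphere. For small $t>0$ and $|y|=1$, consider the cap $S_y=\{x:|x|\le1,\ \ip xy\ge1-t\}$. Its mass $v=\mu(S_y)$ does not depend on $y$, and $v\asymp t^{(d+1)/2}$. Set
\[
m=v^{q-1}\asymp t^\delta,\qquad\nu=(1-m)\delta_0+m\sigma,\qquad\ep=mt,
\]
where $\delta_0$ is the point mass at the origin.

The function $g(x)=v^{-1}\sigma\{y:x\in S_y\}$ satisfies $\int g\,d\mu=1$. If $x\in S_y$, then $|x-y|^2\le2t$. Hence $g\le Ct^{(d-1)/2}/v\le C/t$. Since $\delta>1$, we have $mg\le1$ and $m\le1/2$ for small $t$. Thus
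\[
\pi(dx,dy)=\frac mv\mathbf 1_{S_y}(x)\,\mu(dx)\sigma(dy)+(1-mg(x))\,\mu(dx)\delta_0(dy)
\]
belongs to $\Pi(\mu,\nu)$. The integral of $\ip xy$ is at most $m$ for any coupling, and at least $m(1-t)$ for $\pi$. The density of $\pi$ with respect to $\mu\otimes\nu$ is at most $1/v$ where $|y|=1$, and at most $2$ where $y=0$. Therefore
\[
\Delta_q(\ep)\le mt+\ep\big[m\phi_q(1/v)+\phi_q(2)\big]\le C\ep .
\]

We now bound $\psi_p(y,\ep)$ from below for $|y|=1$. If $r>t^{1-\eta}$, then $\int_0^r\sqrt{h_y}\ge t^{1-\eta}$. If $r\le t^{1-\eta}$, then $\nu(B(y,r))\le Cmt^{(1-\eta)(d-1)}$. Integrating over the sphere, which has mass $m$, we obtain
\[
\frac{\Psi_p(\ep)}\ep\ge\min\Big\{t^{-\eta},\ m\,\phi_p\big(c\,m^{-1}t^{-(1-\eta)(d-1)}\big)\Big\}.
\]
By \eqref{eq:dlarge}, the right-hand side tends to infinity as $t\to0$.
\end{proof}

\section{Conclusions}

For sources of Gaussian type, we have bounded the error of the Tsallis regularization on both sides in terms of the masses that the target gives to balls, uniformly in the dimension (Theorem \ref{thm:main}). For $q>1$, this characterizes the targets with a polynomial rate and gives the exact order for a broad class of infinite-dimensional targets (Theorem \ref{thm:quant}).

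For a target with $\nu(B(y,r))\asymp r^\beta$ and $q>1$, Theorems \ref{thm:main} and \ref{thm:frostman} place the exponent between $1/((q-1)\beta+1)$ and $2/((q-1)\beta+2)$. The first value is attained for every $\beta$ (Theorem \ref{thm:sharp}), and the second for regular marginals on $\R^\beta$ when $\beta$ is an integer. So the order of the masses of balls cannot determine the exponent, and it would be interesting to know which finer property of the target does.

We have not settled the endpoint $p=2q/(q+1)$ in Theorem \ref{thm:main}(ii). The example that excludes larger $p$ uses the boundary of the source, and we do not know whether a larger index is possible for $\mu=\gamma$. Finally, Lemma \ref{lem:midpoint} depends on the convexity of the sections, so lower bounds for costs other than the quadratic one will require a different argument.

\end{document}
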